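# SCALAR CURVATURE AND THE LIMITS OF SHRINKAGE IN BAYESIAN PREDICTION

Claude

*Autonomous unpublished manuscript*

We ask when a regular model of dimension $d\ge2$ can be predicted from $N$ observations as accurately as the normal location model, whose minimax Kullback–Leibler risk is $(d/2)\log(1+1/N)$. For closed parameter manifolds the answer lies in differential topology. If the manifold admits a metric of positive scalar curvature, some regular model on it has a smaller minimax risk for every $N$. Otherwise every regular model on it has a larger minimax risk for all large $N$, and the sharp volume-normalized lower bound for the second-order excess is given by the Euler characteristic ($d=2$) or the Yamabe invariant ($d\ge3$). On complete simply connected model manifolds of nonpositive curvature, we obtain a sharp limit on how far shrinkage can reduce the worst-case second-order excess. For estimation on closed manifolds under squared Fisher–Rao distance, positive scalar curvature decides whether the risk $d/N$ can be beaten everywhere in some regular model when $d\le4$. When $d\ge5$ there is no obstruction.

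**1. Introduction.** Let $x^{(N)}=(x(1),\ldots,x(N))$ be a random sample from a member of a model $\{p(x|\theta)\mid\theta\in M\}$, where $M$ is a $d$-dimensional manifold. A predictive density $\hat p(y;x^{(N)})$ for a further observation $y$ has the Kullback–Leibler risk

$$R_N(\theta,\hat p)=\mathrm E_\theta\log\frac{p(y|\theta)}{\hat p(y;x^{(N)})}.$$

We write $dv$ for the volume element of the Fisher metric, that is, the Jeffreys prior. The Bayesian predictive density based on a prior $f\,dv$ is denoted by $p_f$. It minimizes the Bayes risk when the prior is proper [1]. For the normal model with unknown mean and known covariance matrix, the minimax risk is

$$\rho_N:=\frac d2\log\Bigl(1+\frac1N\Bigr);$$

see [10, 23].

Komaki [19] showed that shrinkage priors asymptotically improve on the Jeffreys prior when the model manifold has a Green function, as it does under suitable conditions of negative curvature. He associated conformal transformations of the metric with priors, and observed that his theory depends on global properties of the manifold. Finite-sample improvements have been obtained for particular models [10, 22], and the relation to parabolicity is discussed further in [26].

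These results compare priors within one model. Here we ask how low the risk can be made by any method, and which global properties of $M$ determine the answer. Our main result concerns regular models on closed manifolds. Such a manifold carries a model whose minimax risk is at most $\rho_N$ for infinitely many $N$, or equivalently one whose minimax risk is below $\rho_N$ for every $N$, if and only if it admits a metric of positive scalar curvature. For instance, every regular model parameterized by a torus, or by certain exotic spheres, is harder to predict in large samples than the normal model. The shape of the distributions and the method of prediction do not matter.

Second-order expansions of the predictive risk are given in [4, 12, 18, 20]. The connection between second-order minimaxity and elliptic eigenvalue problems goes back to Levit [21] for estimation, and Aslan [4] studied asymptotically minimax priors for prediction. Curvature corrections also appear in minimax regret [24] and in information inequalities on manifolds [13, 16, 28]. We claim neither the existence of the expansion nor the eigenvalue principle as new, but we prove both in the forms that we need.

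Our starting point is that the second-order risk equals $-1/2$ times Perelman's weighted scalar curvature [25], plus a sum of squares that can be made negligible on any closed manifold. To our knowledge, the resulting characterizations and sharp bounds (Theorems 2–5) are new.

Section 2 gives the decomposition of the risk. Section 3 treats closed manifolds and identifies the sharp lower bound with the Euler characteristic or the Yamabe invariant. Section 4 returns to the complete manifolds of nonpositive curvature considered in [19], and to complete surfaces with a Green function. Section 5 treats estimation on closed manifolds, where the obstruction disappears in dimension five. Section 6 contains examples.

**2. Predictive risk and scalar curvature.** Throughout, $M$ is a connected $C^\infty$ manifold without boundary, of dimension $d\ge2$. It is called closed if it is compact. We put $\ell=\log p(x|\theta)$, $\ell_i=\partial_i\ell$, $\ell_{ij}=\partial_i\partial_j\ell$ and so on, and we sum over repeated indices. A model is called *regular* if the following conditions hold.

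1. The densities are positive and $C^\infty$ in $\theta$, distinct points of $M$ give distinct distributions, and the Fisher metric $g_{ij}=\mathrm E_\theta\ell_i\ell_j$ is positive definite.
2. For every compact $K\subset M$, every compact subset $K'$ of a coordinate neighborhood, every derivative $\partial^\alpha$ of positive order and every $k\ge1$,
$$\sup_{\theta\in K}\mathrm E_\theta\sup_{\theta'\in K'}|\partial^\alpha\ell(x|\theta')|^k<\infty .$$

Examples include all smooth submanifolds of the interior of the natural parameter space of a minimal exponential family. In a regular model, expectations of polynomials in the derivatives of $\ell$ are smooth and can be differentiated under the integral sign. This follows from Fubini's theorem along coordinate segments.

The Laplacian, scalar curvature and distance of $(M,g)$ are denoted by $\Delta=\operatorname{div}\nabla$, $S$ and $\operatorname{dis}$. Let $T_{ijk}=\mathrm E_\theta\ell_i\ell_j\ell_k$ be the skewness tensor, and put $T_i=T_{ijk}g^{jk}$. Let $A_{ij}$ be the residual of $\ell_{ij}$ after orthogonal projection, under $p(x|\theta)$, on the span of $1,\ell_1,\ldots,\ell_d$. This is the exponential embedding curvature [3, 9]. Norms are taken with respect to $g$, and $|A|^2:=g^{ik}g^{jl}\mathrm E_\theta A_{ij}A_{kl}$. We define

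$$Q:=\frac{|T|^2}{24}+\frac{|A|^2}{4},\qquad V_f:=Q-\frac12\Bigl(S-4\frac{\Delta\sqrt f}{\sqrt f}\Bigr). \tag{1}$$

For $f=e^{-\phi}$, the expression in parentheses is Perelman's weighted scalar curvature $S+2\Delta\phi-|\nabla\phi|^2$. For the Jeffreys prior we write $V_{\mathrm J}=Q-S/2$.

THEOREM 1. *Consider a regular model and a compact set $K\subset M$. There are constants $C$ and $N_0$ with the following property. Let $N\ge N_0$, let $f\,dv$ be a probability measure supported in $K$, and let $f(\theta)\ge N^{-3}$. Suppose that, on the ball of radius $N^{-1/4}$ about $\theta$, the function $\log f$ is smooth and its covariant derivatives of orders $1,\ldots,5$ are bounded by $N^{1/100}$. Then*

$$\bigl|R_N(\theta,p_f)-\rho_N-N^{-2}V_f(\theta)\bigr|\le CN^{-11/5}.$$

For a fixed smooth $f$, the hypotheses hold for all large $N$, uniformly on compact subsets of $\{f>0\}$.

PROOF. Let $n\in\{N,N+1\}$, $\varepsilon=n^{-1/2}$, $\delta=1/100$ and $\eta=N^{6\delta-1/2}$. Thus $\eta^5=N^{-11/5}$. All estimates below are uniform in $\theta$ and $f$. A quantity is called negligible if it is $O(N^{-j})$ for every $j$. As in [7], we work with

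$$\Lambda(\theta')=\sum_{a=1}^n\log\frac{p(x(a)|\theta')}{p(x(a)|\theta)},\qquad I_n=\int e^{\Lambda}f\,dv .$$

Then

$$R_N(\theta,p_f)=\mathrm E_\theta\log I_N-\mathrm E_\theta\log I_{N+1}. \tag{2}$$

Use Riemannian normal coordinates at $\theta$, and write the coordinates of $\theta'$ as $\varepsilon h$. In these coordinates the prior density is $f(\theta)e^b$, where $b=\log\{f/f(\theta)\}+\frac12\log\det(g_{ij})$. Let $b^{(k)}$ be the tensor of $k$th derivatives of $b$ at the origin. Write the corresponding tensor for $\Lambda$ as $n\mu^{(k)}+\sqrt n\,W^{(k)}$, where $W^{(k)}$ has mean zero, and put $Z=W^{(1)}$.

*Localization.* There are constants $r,c,C_1>0$ such that, outside an event of negligible probability:

- $|W^{(k)}|\le N^\delta$ for $k\le6$;
- the sample means of the suprema of the third and seventh derivatives of $\ell$ over the ball $B(\theta,r)$ are at most $C_1$;
- $\Lambda\le|Z||h|-|h|^2/4$ on $B(\theta,r)$, and $\Lambda\le-cn$ on $K\setminus B(\theta,r)$.

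The first two statements follow from condition 2, Rosenthal's inequality and Markov's inequality. The bound on $B(\theta,r)$ then follows from Taylor's formula when $r$ is small.

For the last bound, note that the Hellinger distance is continuous and is positive off the diagonal. Hence the Kullback–Leibler divergence is bounded away from zero for pairs in $K$ at distance at least $r$. The function $\ell(x|\cdot)$ has a Lipschitz constant on $K$ with bounded moments of all orders. A finite net of $K$ therefore reduces the assertion to deviations of finitely many sample means.

We call the event on which these statements hold the good event. On it, the complement of the ball $|h|\le N^{2\delta}$ contributes a negligible amount to $I_n$.

*Expansion.* Square brackets denote contraction of a tensor with a vector in every index. On the good event, for $|h|\le N^{2\delta}$,

$$\Lambda+b=Z\cdot h-\frac{|h|^2}2+\sum_{j=1}^4\varepsilon^jU_j(h)+O(\eta^5), \tag{3}$$

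where

$$U_j(h)=\frac{W^{(j+1)}[h]}{(j+1)!}+\frac{\mu^{(j+2)}[h]}{(j+2)!}+\frac{b^{(j)}[h]}{j!},\qquad \varepsilon^jU_j=O(\eta^j).$$

In particular, this ball contributes at least a constant multiple of $N^{-3-d/2}$ to $I_n$.

Let $\langle\cdot\rangle$ denote expectation over $h=Z+\zeta$, where $\zeta$ is standard normal and the data are fixed. Truncation to the ball changes moments of $h$ by negligible amounts. Expanding the exponential and the logarithm, we obtain

$$\log I_n=\log f(\theta)+\frac d2\log\frac{2\pi}n+\frac{|Z|^2}2+\sum_{j=1}^4\varepsilon^jP_j+O(\eta^5). \tag{4}$$

Here the $P_j$ are universal polynomials in the $W^{(k)}$, $\mu^{(k)}$ and $b^{(k)}$, of degree at most $j$ in the $b^{(k)}$, and

$$P_1=\langle U_1\rangle,\qquad P_2=\langle U_2\rangle+\tfrac12\bigl\langle(U_1-\langle U_1\rangle)^2\bigr\rangle .$$

Since $|\log I_n|\le\sup_K|\Lambda|$, the second moment of $\log I_n$ grows at most polynomially in $N$. The same holds for the explicit terms in (4), because the hypotheses give $|\log f(\theta)|=O(\log N)$. Hence the complement of the good event can be ignored when we take expectations.

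A joint cumulant of order $k\ge2$ of the $W$'s is $\varepsilon^{k-2}$ times a quantity independent of $n$. Thus $\mathrm E_\theta P_j$ is a polynomial in $\varepsilon$. Its constant term is obtained by replacing the $W$'s by normal variables with the same covariances; we denote this expectation by $\mathrm E_0$. Also $\mathrm E_\theta|Z|^2=d$. It follows that

$$\mathrm E_\theta\log I_n=\log f(\theta)+\frac d2\log\frac{2\pi e}n+\sum_{k\ge1}c_kn^{-k/2}+O(N^{-11/5}),$$

where the sum is finite and the $c_k=O(N^{4\delta})$ are the same for both values of $n$. By (2), it remains to show that $c_1=0$ and $c_2=V_f(\theta)$.

*The coefficients.* At the origin $g_{ij}=\delta_{ij}$ and $\partial_kg_{ij}=0$. Differentiating $g_{ij}=\mathrm E_\theta\ell_i\ell_j=-\mathrm E_\theta\ell_{ij}$ gives

$$\mathrm E_\theta\ell_{ij}\ell_k=-\tfrac12T_{ijk},\qquad \mathrm E_\theta\ell_{ijk}=\tfrac12T_{ijk},\qquad \ell_{ij}=-\delta_{ij}-\tfrac12T_{ijk}\ell_k+A_{ij}. \tag{5}$$

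Hence $W^{(2)}_{ij}=B_{ij}-\frac12T_{ijk}Z_k$, where $B$ is the standardized sum of the $A$'s and is uncorrelated with $Z$.

Put $J=\mathrm E_\theta(\ell_{ij}+\delta_{ij})\ell_i\ell_j$. The polynomial $P_1$ is the sum of $\frac12W^{(2)}[Z]+\frac1{12}T[Z]$ and terms linear in the $W$'s. Therefore

$$\mathrm E_\theta P_1=\varepsilon\bigl(\tfrac12J+\tfrac1{12}|T|^2\bigr), \tag{6}$$

and $c_1=0$.

Next, substitution of $h=Z+\zeta$ gives

$$U_1-\langle U_1\rangle=w_i\zeta_i+\tfrac12B_{ij}(\zeta_i\zeta_j-\delta_{ij})+\tfrac1{12}(T[\zeta]-3T_i\zeta_i), \tag{7}$$

where

$$w_i=B_{ij}Z_j-\tfrac14(T_{ijk}Z_jZ_k-T_i)+\partial_i\log f,\qquad \mathrm E_0|w|^2=|A|^2+\tfrac18|T|^2+|\nabla\log f|^2 . \tag{8}$$

The three terms in (7) are orthogonal Hermite polynomials in $\zeta$. The last two have mean squares $|A|^2/2$ and $|T|^2/24$. Thus

$$\tfrac12\mathrm E_0\bigl\langle(U_1-\langle U_1\rangle)^2\bigr\rangle=\tfrac34|A|^2+\tfrac1{12}|T|^2+\tfrac12|\nabla\log f|^2 . \tag{9}$$

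Under $\mathrm E_0\langle\cdot\rangle$, the vector $h$ has covariance $2I$. The formula for fourth moments of normal variables gives

$$\mathrm E_0\langle U_2\rangle=\mathrm E_\theta\ell_{iik}\ell_k+\tfrac12\mathrm E_\theta\ell_{iikk}+\Delta\log f+\tfrac12\partial_k\partial_kg_{ii}.$$

Differentiating $g_{ii}=-\mathrm E_\theta\ell_{ii}$ twice reduces this to

$$\mathrm E_0\langle U_2\rangle=\Delta\log f-\tfrac12\mathrm E_\theta\,\ell_{ii}(\ell_{kk}+\ell_k\ell_k).$$

We now use the Gauss equation. With $F=2\sqrt p$, we have $g_{ij}=\int F_iF_j\,dx$ and $F_{ij}=\sqrt p\,(\ell_{ij}+\frac12\ell_i\ell_j)$. In normal coordinates,

$$\begin{aligned}S&=\partial_i\partial_jg_{ij}-\partial_j\partial_jg_{ii}=\int(F_{ii}F_{jj}-F_{ij}F_{ij})\,dx\\&=\mathrm E_\theta\,\ell_{ii}(\ell_{kk}+\ell_k\ell_k)-\mathrm E_\theta\,\ell_{ij}(\ell_{ij}+\ell_i\ell_j).\end{aligned}$$

By (5), the last expectation equals $\frac14|T|^2+|A|^2+J$. Hence

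$$\mathrm E_0\langle U_2\rangle=\Delta\log f-\tfrac12S-\tfrac18|T|^2-\tfrac12|A|^2-\tfrac12J. \tag{10}$$

The coefficient $c_2$ is the sum of (9), (10) and the coefficient of $\varepsilon$ in (6). The terms in $J$ cancel, and

$$c_2=\Delta\log f+\tfrac12|\nabla\log f|^2-\tfrac12S+\tfrac1{24}|T|^2+\tfrac14|A|^2=V_f(\theta).\qquad\square$$

To pass from Bayesian to arbitrary predictive densities, put $r_N(K)=\inf_{\hat p}\sup_{\theta\in K}R_N(\theta,\hat p)$ and

$$\kappa:=\sup_u\int\bigl\{(Q-\tfrac12S)u^2-2|\nabla u|^2\bigr\}\,dv . \tag{11}$$

Here and below, such extrema are over smooth compactly supported $u$ with $\int u^2dv=1$.

PROPOSITION 1. *For a regular model,*

$$\sup_K\liminf_{N\to\infty}N^2\{r_N(K)-\rho_N\}=\sup_K\limsup_{N\to\infty}N^2\{r_N(K)-\rho_N\}=\kappa,$$

*where $K$ ranges over the nonempty compact subsets of $M$. In particular, $r_N(M)=\rho_N+\kappa N^{-2}+o(N^{-2})$ if $M$ is closed.*

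PROOF. If $M$ is closed, the supremum in (11) is attained by a smooth positive $u$ satisfying $2\Delta u+(Q-S/2)u=\kappa u$. Then $V_{u^2}=\kappa$, and Theorem 1 gives the upper bound.

If $M$ is not closed, take the principal Dirichlet eigenfunction $u$ on a smooth, connected, relatively compact domain containing $K$. Its eigenvalue is at most $\kappa$. The upper bound follows by using a smooth compactly supported $f$ that is proportional to $u^2$ near $K$.

For the lower bound, fix a test function $u$. Choose a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ near the support of $u$. Let $f$ be the probability density proportional to $\chi^m(u^2+s^2)$, where $m=2000$ and $s>0$.

If $f(\theta)\ge N^{-3}$, then $\chi(\theta)\ge cN^{-3/m}$. The first five derivatives of $\log f$ on $B(\theta,N^{-1/4})$ are then $O(N^{15/m})$, so Theorem 1 applies for large $N$. The remaining $\theta$ have prior probability $O(N^{-3})$, and the risk is nonnegative there. Since $\sqrt f$ is smooth, $fV_f$ is bounded, and

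$$\liminf_{N\to\infty} N^2\int\{R_N(\theta,p_f)-\rho_N\}f\,dv\ge\int\bigl\{(Q-\tfrac12S)f-2|\nabla\sqrt f|^2\bigr\}dv .$$

The Bayes risk is a lower bound for $r_N(\operatorname{supp}\chi)$. As $s\to0$, the lower limit of the right side is at least the integral in (11), because $|\nabla\sqrt{u^2+s^2}|\le|\nabla u|$. □

**3. Closed model manifolds and conformal transformations.** In this section $M$ is closed. For a metric $g$ and a number $a>0$, put

$$\lambda_a(g):=\inf_u\int(a|\nabla u|^2+Su^2)\,dv .$$

The infimum is attained by a smooth positive function. It is continuous in $g$ for the $C^2$ topology, and $\lambda_a(cg)=\lambda_a(g)/c$ for constants $c>0$. The number $\lambda_4(g)$ is Perelman's $\lambda$-functional [25].

LEMMA 1. *For a regular model on a closed manifold, $|A|^2$ does not vanish identically. Consequently,*

$$-\tfrac12\lambda_4(g)<\kappa\le-\tfrac12\lambda_4(g)+\max Q . \tag{12}$$

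PROOF. Suppose that $|A|^2\equiv0$. The distributions have the same null sets, and $A_{ij}$ is continuous in $\theta$ for each $x$. Using a countable dense subset of $M$, we find an $x$ for which $A_{ij}=0$ at every $\theta$. At a point where $\ell(x|\cdot)$ attains its minimum, $\ell_i=0$, and hence $\ell_{ij}=-g_{ij}$. The Hessian cannot be negative definite at a minimum, so this is a contradiction.

For the strict inequality in (12), insert the positive minimizer for $\lambda_4(g)$ in (11). The other inequality is immediate. □

The next lemma shows that every metric can be approximated, up to scale, by Fisher metrics for which $Q$ is of smaller order than the curvature scale.

LEMMA 2. *Let $\gamma$ be a Riemannian metric on a closed manifold $M$. There are regular models on $M$, indexed by small $t>0$, whose Fisher metrics $g_t$ satisfy $tg_t\to\gamma$ in $C^2$ as $t\to0$, and for which $|T|^2+|A|^2=O(t^2)$ uniformly on $M$.*

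PROOF. Choose $r_0>0$ smaller than a third of the injectivity radius of $\gamma$. Let $\psi$ be smooth and nondecreasing, equal to $r^2/2$ for $r\le r_0$ and constant for $r\ge2r_0$. Then $H(x,\theta)=\psi(\operatorname{dis}_\gamma(x,\theta))$ is smooth on $M\times M$. We take $M$ as the sample space and put

$$p_t(x|\theta)\propto\exp\{-H(x,\theta)/t\}$$

with respect to the volume of $\gamma$. The unique mode is $\theta$, so the model is identifiable. Condition 2 holds by compactness.

Choose a local $\gamma$-orthonormal frame, and write $x=\exp_\theta(\sqrt t\,z)$. The region $\operatorname{dis}_\gamma(x,\theta)>r_0$ contributes $O(e^{-c/t})$ to each expectation below and to its $\theta$-derivatives. On the remaining region, the density of $z$ is proportional to $e^{-|z|^2/2}j_\theta(\sqrt t\,z)$, where $j_\theta$ is the Jacobian of the exponential map. The function $j_\theta(\xi)-1$ and its $\theta$-derivatives are $O(|\xi|^2)$. On the same region,

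$$-\nabla_\theta H=\sqrt t\,z,\qquad \nabla^2_\theta H=\gamma+O(t|z|^2).$$

The score is thus $t^{-1/2}z$ minus its mean. The covariance matrix of $z$ is $I+O(t)$, and its $\theta$-derivatives are $O(t)$. Hence $tg_t\to\gamma$ in $C^2$, and $g_t$ is positive definite for small $t$. The third central moments of $z$ are $O(t)$, so $|T|^2=O(t^2)$.

Finally, the Hessian of $\ell$ with respect to $\gamma$ differs from a nonrandom tensor by $O(|z|^2)$. Therefore the mean square of $A$ is $O(1)$ when measured with $\gamma$, and $O(t^2)$ when measured with $g_t$. □

For $d\ge3$, Komaki [19] associates with the prior $\varphi^2dv$ the metric $\tilde g=\varphi^{4/(d-2)}g$. Its scalar curvature is

$$\tilde S=\varphi^{-(d+2)/(d-2)}(-a_d\Delta\varphi+S\varphi),\qquad a_d:=\frac{4(d-1)}{d-2}. \tag{13}$$

We put $a_2=\infty$. The following dichotomy is known in geometry; see [5]. We include a short proof.

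LEMMA 3. *Let $M$ be closed and let $a>0$.*

(i) *If $a\le a_d$ and $\lambda_a(g)>0$ for some $g$, then $M$ admits a metric of positive scalar curvature.*

(ii) *If $a>a_d$, every metric on $M$ is conformal to a metric $\tilde g$ with $\lambda_a(\tilde g)>0$.*

PROOF. (i) If $d=2$, a constant test function and the Gauss–Bonnet theorem show that the Euler characteristic is positive. Hence $M$ is the sphere or the projective plane. If $d\ge3$, then $\lambda_{a_d}(g)>0$. Taking the corresponding positive eigenfunction as $\varphi$ in (13) gives $\tilde S>0$.

(ii) Let $G$ be a smooth function with finitely many critical points, and take $\varphi=e^{kG}$. For a function $u$, put $y=\varphi u$. By (13) and integration by parts,

$$\int(a|\nabla u|_{\tilde g}^2+\tilde Su^2)\,d\tilde v=\int\bigl\{a_d|\nabla y|^2+(a-a_d)|\nabla y-ky\nabla G|^2+Sy^2\bigr\}dv .$$

For some $c>0$ depending only on $a$ and $d$, the right side is at least

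$$c\int(|\nabla y|^2+k^2|\nabla G|^2y^2)\,dv-\max|S|\int y^2dv .$$

The infimum of the first integral over $\int y^2dv=1$ tends to infinity with $k$. Otherwise Rellich's theorem would give a function $y$ of norm one with $y\nabla G=0$ almost everywhere. For large $k$, the quadratic form is therefore positive at every $u\ne0$, including the minimizer for $\lambda_a(\tilde g)$. □

We can now prove the main result. Its second statement holds at every sample size.

THEOREM 2. *For a closed connected manifold $M$ of dimension $d\ge2$, the following statements are equivalent.*

(i) *$M$ admits a Riemannian metric of positive scalar curvature.*

(ii) *There is a regular model on $M$ in which the Bayesian predictive density based on the Jeffreys prior has risk less than $\rho_N$ for every $\theta\in M$ and every $N\ge1$.*

(iii) *There is a regular model on $M$ with $r_N(M)\le\rho_N$ for infinitely many $N$.*

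*If these statements fail, every regular model on $M$ has $\kappa>0$.*

PROOF. Assume (i), and apply Lemma 2 to a metric of positive scalar curvature. The scalar curvature of $g_t$ is at least $ct$ for some $c>0$, while $Q=O(t^2)$. Fix $t$ so small that $V_{\mathrm J}<0$ on $M$. By Theorem 1, there is an integer $k$ such that the risk $R_n(\theta)$ under the Jeffreys prior is less than $\rho_n$ for all $n\ge k$ and all $\theta$.

Consider the model in which one observation is a block of $k$ independent observations from this model. It is regular, and its Fisher metric is $kg_t$, so its normalized Jeffreys prior is unchanged. By (2), its risk at sample size $N\ge1$ is

$$\sum_{n=kN}^{kN+k-1}R_n(\theta)<\sum_{n=kN}^{kN+k-1}\rho_n=\frac d2\log\frac{kN+k}{kN}=\rho_N .$$

This proves (ii), which clearly implies (iii).

If (iii) holds, then $\kappa\le0$ by Proposition 1. For any regular model with $\kappa\le0$, (12) gives $\lambda_4(g)>0$. Since $4<a_d$ in every dimension, Lemma 3 gives (i). This also proves the last assertion. □

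The lower bound cannot hold at every $N$ for all models. For fixed $N$, a model whose distributions are all close to each other has a minimax risk close to zero.

We next determine the size of the excess. Grouping the observations in blocks of size $k$ multiplies $g$ by $k$ and divides $S$, $Q$ and $\kappa$ by $k$. The product $\kappa\operatorname{Vol}(M,g)^{2/d}$ is therefore independent of the unit in which the sample size is counted.

Let $\chi(M)$ be the Euler characteristic. For $d\ge3$, the Yamabe invariant is

$$\mathcal Y(M)=\sup_{\mathcal C}\ \inf_{g\in\mathcal C}\ \operatorname{Vol}(M,g)^{-(d-2)/d}\int S\,dv,$$

where $\mathcal C$ ranges over the conformal classes of metrics. It is positive exactly when $M$ admits a metric of positive scalar curvature.

THEOREM 3. *Let $M$ be closed and connected. The infimum of $\kappa\operatorname{Vol}(M,g)^{2/d}$ over all regular models on $M$ is*

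$$\begin{cases}-2\pi\chi(M),&d=2,\\-\mathcal Y(M)/2,&d\ge3,\ \mathcal Y(M)\le0,\\-\infty,&d\ge3,\ \mathcal Y(M)>0.\end{cases}$$

*No regular model attains it.*

PROOF. Let $\bar\lambda$ be the supremum of $\lambda_4(\gamma)\operatorname{Vol}(M,\gamma)^{2/d}$ over all metrics $\gamma$. By (12), every regular model satisfies $\kappa\operatorname{Vol}(M,g)^{2/d}>-\bar\lambda/2$.

For the models in Lemma 2, (12) gives

$$\kappa=-\tfrac12t\{\lambda_4(\gamma)+o(1)\},\qquad \operatorname{Vol}(M,g_t)^{2/d}=t^{-1}\{\operatorname{Vol}(M,\gamma)^{2/d}+o(1)\}.$$

Hence the infimum is $-\bar\lambda/2$.

When $d=2$, a constant test function gives $\bar\lambda\le4\pi\chi(M)$, and a metric of constant curvature gives equality. When $d\ge3$, Akutagawa, Ishida and LeBrun [2] proved that $\bar\lambda=\mathcal Y(M)$ if $\mathcal Y(M)\le0$, and that $\bar\lambda=\infty$ otherwise. □

**4. Shrinkage on complete model manifolds.** Negative curvature has two opposing effects. It produces the Green functions on which the shrinkage priors of [19] are based, and by (1) it increases the risk under the Jeffreys prior. The next theorem shows that, in the worst case over $\theta$, the gain cannot exceed the loss.

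By Proposition 1, lower bounds for $\kappa$ apply to every sequence of predictive densities:

$$\liminf_{N\to\infty}N^2\Bigl\{\sup_{\theta\in M}R_N(\theta,\hat p_N)-\rho_N\Bigr\}\ge\kappa .$$

THEOREM 4. *Consider a regular model whose Fisher metric is complete.*

(i) *If $M$ is simply connected and has nonpositive sectional curvature, then*

$$\kappa\ge\inf_M\Bigl(Q-\frac S{2d}\Bigr)\ge\frac1d\inf_MV_{\mathrm J}\ge0 .$$

*For each $d$, the factor $1/d$ in the bound $\kappa\ge d^{-1}\inf V_{\mathrm J}$ cannot be increased.*

(ii) *If $M$ is an orientable surface with a positive Green function, then $\kappa>0$.*

PROOF. (i) The manifold is diffeomorphic to $\mathbb R^d$, so it has a spin structure and a Dirac operator $\mathcal D$. We use two known facts.

First, zero belongs to the $L^2$ spectrum of $\mathcal D$ on every complete simply connected manifold of nonpositive sectional curvature. Indeed, the coarse index of $\mathcal D$ is nonzero on such a manifold, and it would vanish if $\mathcal D$ were invertible; see [11] and [14], Chapter 12. Hence there are smooth compactly supported spinor fields $\sigma$ with $\|\sigma\|_2=1$ and $\|\mathcal D\sigma\|_2$ arbitrarily small.

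Second, the Lichnerowicz formula gives

$$\|\mathcal D\sigma\|_2^2=\int\bigl(|\nabla\sigma|^2+\tfrac14S|\sigma|^2\bigr)dv . \tag{14}$$

We take $u=|\sigma|$ in (11). This is permitted by approximation, since $u$ is Lipschitz and compactly supported. We estimate its gradient by a refined Kato inequality, as in [8].

At a point where $u>0$, choose an orthonormal frame such that $\nabla u$ is a multiple of $e_1$. Then $|\nabla u|\le|\nabla_1\sigma|$. For $0<s<1$,

$$(d-1)\sum_{i\ge2}|\nabla_i\sigma|^2\ge|\mathcal D\sigma-e_1\cdot\nabla_1\sigma|^2\ge(1-s)|\nabla_1\sigma|^2-s^{-1}|\mathcal D\sigma|^2 .$$

Since $\nabla u=0$ almost everywhere on $\{u=0\}$, we have, almost everywhere on $M$,

$$|\nabla\sigma|^2\ge\frac{d-s}{d-1}|\nabla u|^2-s^{-1}|\mathcal D\sigma|^2 .$$

Together with (14), this gives

$$2\int|\nabla u|^2dv\le-\frac{d-1}{2(d-s)}\int Su^2dv+C_s\|\mathcal D\sigma\|_2^2 .$$

Substitute this in (11) and let $\|\mathcal D\sigma\|_2\to0$. Since $Q\ge0$, we obtain

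$$\kappa\ge\inf_M\Bigl(Q-\frac{1-s}{2(d-s)}S\Bigr)\ge\frac{d(1-s)}{d-s}\inf_M\Bigl(Q-\frac S{2d}\Bigr).$$

Letting $s\to0$ proves the first inequality. The others follow from $Q\ge0$ and $S\le0$. Sharpness is proved in Example 1.

(ii) Suppose that $\kappa\le0$, and let $\mathcal K=S/2$ be the Gauss curvature. Since $Q\ge0$, we have $\int(|\nabla u|^2+\frac12\mathcal Ku^2)\,dv\ge0$ for all test functions.

Castillon [6] proved that a complete noncompact orientable surface on which $-\Delta+a\mathcal K$ is nonnegative for some $a>1/4$ is conformally equivalent to the plane or the punctured plane. The existence of a positive Green function is conformally invariant in dimension two. Neither of these surfaces has one, nor does a closed surface. This contradicts the assumption. □

**5. Estimation and a critical dimension.** Let $M$ again be closed, and put

$$e_N=\inf_{\hat\theta}\sup_{\theta\in M}\mathrm E_\theta\operatorname{dis}(\hat\theta,\theta)^2 .$$

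For the normal location model the minimax risk is the Cramér–Rao value $d/N$. Define $Q'=|A|^2+|T|^2/8$ and

$$\kappa':=\sup_u\int\bigl\{(Q'-\tfrac23S)u^2-4|\nabla u|^2\bigr\}dv . \tag{15}$$

PROPOSITION 2. *For a regular model on a closed manifold, $e_N=d/N+\kappa'N^{-2}+o(N^{-2})$.*

PROOF. Let $u$ be the positive maximizer in (15), and put $f=u^2$. Let $\tilde\theta$ be a measurable maximum likelihood estimator, and define

$$\hat\theta=\exp_{\tilde\theta}\{X(\tilde\theta)/N\},\qquad X^i=g^{ij}(\partial_j\log f+\tfrac14T_j).$$

We show that $\hat\theta$ has constant risk and is Bayes for $f\,dv$, both up to $o(N^{-2})$. We use the notation of the proof of Theorem 1, with $K=M$ and $n=N$. The loss is bounded, so the complement of the good event can be ignored.

*The risk.* On the good event, $\tilde\theta$ lies in the region $|h|\le4|Z|$. Iterating the likelihood equation and using (5), we find that the normal coordinates of $\hat\theta$ are

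$$\varepsilon\{Z+\varepsilon w+\varepsilon^2w'+O(\eta^3)\}. \tag{16}$$

Here $w$ is given by (8), and $w'$ is a polynomial of degree at most three in the $W$'s, with bounded coefficients independent of $N$.

The polynomial $Z\cdot w$ has only linear and cubic terms. Its expectation is thus $\varepsilon$ times a bounded function of $\theta$. Squaring (16) shows that

$$V_N(\theta):=N^2\{\mathrm E_\theta\operatorname{dis}(\hat\theta,\theta)^2-d/N\}$$

converges uniformly on $M$.

To identify the limit, choose $\psi$ as in Lemma 2 for the metric $g$. Put $\xi=-\nabla_\theta\psi(\operatorname{dis}(\hat\theta,\theta))$ and $\beta_N=\mathrm E_\theta\xi$. The field $\xi$ and its $\theta$-derivatives are bounded. On the good event, $\xi$ equals (16), and

$$\operatorname{div}\xi=-d+\tfrac13\operatorname{Ric}(\xi,\xi)+O(|\xi|^3).$$

Differentiation under the expectation gives

$$\operatorname{div}\beta_N=\mathrm E_\theta\operatorname{div}\xi+\sqrt N\,\mathrm E_\theta\,\xi\cdot Z .$$

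Combining this with $|\xi|^2=|\xi-\varepsilon Z|^2+2\varepsilon\,\xi\cdot Z-\varepsilon^2|Z|^2$ and (8), we obtain, uniformly in $\theta$,

$$V_N=2\operatorname{div}(N\beta_N)-\tfrac23S+Q'+|\nabla\log f|^2+o(1).$$

Hence $\operatorname{div}(N\beta_N)$ converges uniformly. By (16) and (8), $N\beta_N\to\nabla\log f$ uniformly. Integration against smooth functions identifies the limit of the divergences as $\Delta\log f$. Therefore

$$V_N\to4\frac{\Delta u}u-\tfrac23S+Q'=\kappa'$$

uniformly. This proves the upper bound.

*The Bayes property.* On the good event, the posterior probability of the complement of the ball $|h|\le N^{2\delta}$ is negligible. Condition the posterior on this ball, and let $\Phi(a)$ be the resulting expectation of $\operatorname{dis}(a,\theta')^2$.

By (3) and (7), the conditional posterior mean of $h$ is $Z+\varepsilon w+O(\eta^2)$. In normal coordinates at $\theta$, the vector $\exp_{\hat\theta}^{-1}\theta'$ differs from the coordinate difference $\theta'-\hat\theta$ by $O(\varepsilon^3N^{6\delta})$. By (16), it follows that $|\nabla\Phi(\hat\theta)|=O(\varepsilon\eta^2)$.

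On a small fixed convex ball about $\theta$, the Hessian of $\Phi$ is at least $g$. For large $N$, the minimum of $\Phi$ over $M$ is attained in this ball. Thus

$$\Phi(\hat\theta)-\min\Phi=O(\varepsilon^2\eta^4)=o(N^{-2}).$$

Integrating over the data and the prior shows that the Bayes risk of $\hat\theta$ exceeds the smallest Bayes risk by $o(N^{-2})$. This proves the lower bound. □

THEOREM 5. *For a closed connected manifold $M$ of dimension $d\ge2$, the following statements are equivalent.*

(i) *Either $d\ge5$, or $M$ admits a metric of positive scalar curvature.*

(ii) *There are a regular model on $M$ and estimators $\hat\theta_N$ such that $\mathrm E_\theta\operatorname{dis}(\hat\theta_N,\theta)^2<d/N$ for every $\theta\in M$ and every $N\ge1$.*

(iii) *There is a regular model on $M$ with $e_N\le d/N$ for infinitely many $N$.*

PROOF. As in Lemma 1,

$$-\tfrac23\lambda_6(g)<\kappa'\le-\tfrac23\lambda_6(g)+\max Q' . \tag{17}$$

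Note that $6\le a_d$ if and only if $d\le4$.

Assume (i). There is a metric $\gamma$ with $\lambda_6(\gamma)>0$: take a metric of positive scalar curvature, or use Lemma 3(ii) when $d\ge5$. By (17), the models in Lemma 2 have $\kappa'<0$ for small $t$. By Proposition 2, such a model has $e_n<d/n$ for all $n\ge k$, for some $k$.

Now group the observations in blocks of size $k$. Squared distances are multiplied by $k$, so the minimax risk at sample size $N$ becomes $ke_{kN}<d/N$. This proves (ii), which implies (iii).

If (iii) holds, then $\kappa'\le0$, and (17) gives $\lambda_6(g)>0$. When $d\le4$, Lemma 3(i) yields a metric of positive scalar curvature. □

**6. Examples.** We first compute the second-order risk for some familiar models, and then list consequences that depend only on the parameter manifold.

EXAMPLE 1 (*The hyperboloid model*). Let $\gamma$ be the metric of curvature $-1$ on $d$-dimensional hyperbolic space. Let $p(x|\theta)\propto\exp(-c\cosh r)$, where $r=\operatorname{dis}_\gamma(x,\theta)$ and $c>0$ is known. This is a regular curved exponential family.

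Put $m=\mathrm E_\theta\cosh r$. Since $\nabla^2\cosh r=(\cosh r)\gamma$, the Fisher metric is $cm\gamma$. The geodesic reflection at $\theta$ preserves the distribution and reverses the score. Hence $T=0$ and $A=-c(\cosh r-m)\gamma$, so that $Q=d\operatorname{Var}(\cosh r)/(4m^2)$.

The bottom of the spectrum of $-\Delta$ is $(d-1)^2/(4cm)$. Therefore

$$V_{\mathrm J}=Q+\frac{d(d-1)}{2cm},\qquad\kappa=Q+\frac{d-1}{2cm}.$$

The first inequality in Theorem 4(i) is thus an equality.

As $c\to\infty$, the variable $c(\cosh r-1)$ converges, with its moments, to a gamma variable with shape $d/2$. Hence $m\to1$, $Q=O(c^{-2})$ and $\kappa/V_{\mathrm J}\to1/d$. This proves the sharpness asserted in Theorem 4.

EXAMPLE 2 (*The normal location-scale and $2\times2$ Wishart models*). These exponential families are among the examples of [19], and both have $A=0$.

For $\mathrm N(\mu,\sigma^2)$, we have $S=-1$ and $|T|^2=14$, and the bottom of the spectrum of $-\Delta$ is $1/8$. Hence $V_{\mathrm J}=13/12$ and $\kappa=5/6$. The right invariant prior corresponds to $f=\sigma$, for which $V_f=5/6$. It removes half of the curvature term $-S/2$, which is the most that Theorem 4 allows.

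For the Wishart model with $m$ degrees of freedom, the model manifold is the product of a line and a hyperbolic plane of curvature $-1/m$. Here $S=-2/m$ and $|T|^2=28/m$, and the bottom of the spectrum is $1/(4m)$. Hence $V_{\mathrm J}=13/(6m)$ and $\kappa=5/(3m)$.

EXAMPLE 3 (*A normal mean on a submanifold*). Let $x\sim\mathrm N(\theta,I)$, where $\theta$ lies on a closed $d$-dimensional submanifold of a Euclidean space with second fundamental form $\mathrm{II}$. Then $T=0$, $|A|^2=|\mathrm{II}|^2$ and $S=|\operatorname{tr}\mathrm{II}|^2-|\mathrm{II}|^2$. Thus

$$V_{\mathrm J}=\tfrac34|\mathrm{II}|^2-\tfrac12|\operatorname{tr}\mathrm{II}|^2 .$$

For a sphere of radius $r$, we obtain $\kappa=-d(2d-3)/(4r^2)<0$. For a product of $d$ circles of radius $r$, we obtain $\kappa=d/(4r^2)>0$.

EXAMPLE 4 (*Models with angular parameters*). Suppose that the parameter consists of $d$ phases or angles, so that $M$ is a torus. A torus admits no metric of positive scalar curvature [11, 27]. By Theorem 2, every regular model of this kind has $r_N(M)>\rho_N$ for all large $N$, however the angles enter the distribution.

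By Theorem 5, every such model also has $e_N>d/N$ for all large $N$ when $d\le4$. When $d\ge5$, there is such a model in which the value $d/N$ is beaten at every parameter value and every sample size.

EXAMPLE 5 (*Other parameter manifolds*). On a closed orientable surface of genus $q$, Theorem 3 gives the sharp bound $\kappa>4\pi(q-1)/\operatorname{Vol}(M,g)$.

Let $M$ be a closed orientable 3-manifold that has a metric of curvature $-1$ and volume $v_0$. Perelman's work gives $\mathcal Y(M)=-6v_0^{2/3}$; see [2, 17]. Every regular model on $M$ therefore satisfies the sharp bound

$$\kappa>3\{v_0/\operatorname{Vol}(M,g)\}^{2/3}.$$

For simply connected closed manifolds with $d\ge5$, condition (i) of Theorem 2 fails exactly when $M$ is spin and its $\alpha$-invariant is nonzero [29]. This happens for some 9-dimensional manifolds homeomorphic to the sphere [15]. Every regular model on such a manifold has $\kappa>0$, whereas Example 3 gives a model on the standard sphere with $\kappa<0$. The possibility of predicting as well as in the normal model thus depends even on the smooth structure of the parameter space.

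## REFERENCES

[1] Aitchison, J. (1975). Goodness of prediction fit. *Biometrika* **62** 547–554.

[2] Akutagawa, K., Ishida, M. and LeBrun, C. (2007). Perelman's invariant, Ricci flow, and the Yamabe invariants of smooth manifolds. *Arch. Math.* **88** 71–76.

[3] Amari, S. (1985). *Differential-Geometrical Methods in Statistics*. Springer, New York.

[4] Aslan, M. (2006). Asymptotically minimax Bayes predictive densities. *Ann. Statist.* **34** 2921–2938.

[5] Bär, C. and Dahl, M. (2003). Small eigenvalues of the conformal Laplacian. *Geom. Funct. Anal.* **13** 483–508.

[6] Castillon, P. (2006). An inverse spectral problem on surfaces. *Comment. Math. Helv.* **81** 271–286.

[7] Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **36** 453–471.

[8] Davaux, H. (2003). An optimal inequality between scalar curvature and spectrum of the Laplacian. *Math. Ann.* **327** 271–292.

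[9] Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.* **3** 1189–1242.

[10] George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* **34** 78–91.

[11] Gromov, M. and Lawson, H. B. (1983). Positive scalar curvature and the Dirac operator on complete Riemannian manifolds. *Publ. Math. IHÉS* **58** 83–196.

[12] Hartigan, J. A. (1998). The maximum likelihood prior. *Ann. Statist.* **26** 2083–2103.

[13] Hendriks, H. (1991). A Cramér–Rao type lower bound for estimators with values in a manifold. *J. Multivariate Anal.* **38** 245–261.

[14] Higson, N. and Roe, J. (2000). *Analytic K-Homology*. Oxford Univ. Press.

[15] Hitchin, N. (1974). Harmonic spinors. *Adv. Math.* **14** 1–55.

[16] Jupp, P. E. (2010). A van Trees inequality for estimators on manifolds. *J. Multivariate Anal.* **101** 1814–1825.

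[17] Kleiner, B. and Lott, J. (2008). Notes on Perelman's papers. *Geom. Topol.* **12** 2587–2855.

[18] Komaki, F. (1996). On asymptotic properties of predictive distributions. *Biometrika* **83** 299–313.

[19] Komaki, F. (2006). Shrinkage priors for Bayesian prediction. *Ann. Statist.* **34** 808–819.

[20] Komaki, F. (2015). Asymptotic properties of Bayesian predictive densities when the distributions of data and target variables are different. *Bayesian Anal.* **10** 31–51.

[21] Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* **25** 552–568.

[22] Li, X. and Komaki, F. (2026). Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374.

[23] Liang, F. and Barron, A. R. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Trans. Inform. Theory* **50** 2708–2726.

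[24] Mera, B., Mateus, P. and Carvalho, A. M. (2020). On the minmax regret for statistical manifolds: the role of curvature. arXiv:2007.02904.

[25] Perelman, G. (2002). The entropy formula for the Ricci flow and its geometric applications. arXiv:math/0211159.

[26] Roshka, O. (2026). Beyond Brown's radial tests: admissibility, parabolicity, and a doubling-Poincaré prior that neither test decides. arXiv:2610.34309.

[27] Schoen, R. and Yau, S.-T. (1979). On the structure of manifolds with positive scalar curvature. *Manuscripta Math.* **28** 159–183.

[28] Smith, S. T. (2005). Covariance, subspace, and intrinsic Cramér–Rao bounds. *IEEE Trans. Signal Process.* **53** 1610–1630.

[29] Stolz, S. (1992). Simply connected manifolds of positive scalar curvature. *Ann. of Math.* **136** 511–540.
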